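# Optimal worst-case complexity of a nonlinear stepsize control method for convex optimization with Hölder continuous gradients

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

On smooth convex problems, Nonlinear Stepsize Control (NSC) methods are known to make the gradient norm smaller than $\epsilon$ in $\mathcal O(\epsilon^{-1})$ iterations. We give a rule for choosing the steps and models that lowers this to $\mathcal O(\epsilon^{-1/2})$. More generally, the rule needs $\mathcal O(\epsilon^{-2/(1+3\nu)})$ iterations for any convex function with a minimizer and a $\nu$-Hölder gradient, $\nu\in(0,1]$. For $\nu<1$, the framework's quadratic bound on the model error is relaxed accordingly. The method is monotone, evaluates the function and gradient once per iteration, and requires no problem constants. If smoothness holds in an unknown ellipsoidal norm, the bound improves with the eigenvalues defining that norm. For every exponent and every such norm, we prove a lower bound for deterministic first-order methods with the same dependence on $\epsilon$. The bounds count evaluations, not arithmetic operations.

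**KEYWORDS**
nonlinear stepsize control, worst-case complexity, convex optimization, Hölder continuity, gradient norm

**AMS CLASSIFICATION**
90C25, 90C30, 90C60, 65K05

## 1. Introduction

We study the problem
$$\min_{x\in\mathbb R^n} f(x), \tag{1}$$
with $f$ convex and differentiable. Our subject is the worst-case complexity (WCC) of reaching an iterate with $\|\nabla f(x_k)\|\le\epsilon$ in Toint's Nonlinear Stepsize Control (NSC) framework [25], which contains trust-region and regularization methods.

For convex functions with Lipschitz gradient and bounded level sets, Grapiglia et al. [7] proved a bound of $\mathcal O(\epsilon^{-2})$. Garmanjani [6, Theorem 3.3 and Corollary 3.4] improved it to $\mathcal O(\epsilon^{-1})$ when the powers defining the radius satisfy $\alpha+\beta=1$. The recent convex trust-region bound of Diouane et al. [4], under generalized smoothness, is also of order $\epsilon^{-1}$. The faster trust-region rates in [10, 24] use second derivatives.

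Outside the framework, Nesterov [19] obtained $\mathcal O(\epsilon^{-1/2}\log\epsilon^{-1})$ for Lipschitz gradients. The optimal order $\epsilon^{-1/2}$ follows from the method of Kim and Fessler [11], and Lan et al. [13] attain it without problem constants. Ji and Lan [9] extend that approach to high-order methods.

For $\nu$-Hölder gradients, universal methods [12, 20] reach $f(x)-\min f\le\epsilon$ in $\mathcal O(\epsilon^{-2/(1+3\nu)})$ evaluations. For the gradient norm, the best first-order exponent we know of is $(1+\nu)/(\nu(1+3\nu))$, obtained through regularization by Diakonikolas and Guzmán [3]. Eigenvalue-dependent bounds for quadratics and for functions with Lipschitz Hessians are given by Liu et al. [15], and dimension-dependent bounds are studied in [21].

The bound of [6] cannot be improved uniformly over all NSC methods. On a Huber function with curvature $L$ and outer slope $2\epsilon$, the trust-region method with model Hessian $L$ and exact steps moves by at most $2\epsilon/L$ per iteration. A better exponent therefore requires a choice of steps. We give one, with the following guarantees when $f$ has a minimizer.

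- For Lipschitz gradients it is an NSC method with WCC $\mathcal O(\epsilon^{-1/2})$. Neither bounded level sets nor $\alpha+\beta=1$ is needed.
- For $\nu$-Hölder gradients, the same method has WCC $\mathcal O(\epsilon^{-2/(1+3\nu)})$ without knowing $\nu$. At $\nu=1/2$, for instance, the exponent drops from $6/5$ to $4/5$. The model error then contains a term of order $1+\nu$.
- The method adapts to smoothness in an unknown norm $\|\cdot\|_M$. The exponent becomes $1/(1+2\nu)$ under a bound on the trace of $M$. For every $\nu$ and $M$, the dependence on $\epsilon$ is optimal among deterministic first-order methods.

To our knowledge, the last two results are new for the gradient norm even among general first-order methods.

The construction borrows level projections [12, 14], center-of-gravity cuts (see [18]), and Shor's space dilation along gradient differences [22]. Its stages are inspired by recursive regularization [1, 13]. In place of regularization we require descent with a minimum slope, as in Ekeland's principle [5], which keeps $f(x_k)$ monotone. A comparison of Gaussian measures allows cuts to be retained across stages and avoids a logarithmic loss. The lower bound combines a resisting oracle [18] with smoothing by infimal convolution [8].

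Section 2 describes the method and its basic properties. Section 3 proves the upper and lower bounds, and Section 4 concludes.

**Notation.** The norm $\|\cdot\|$ is Euclidean, and $\|v\|_A=(v^\top Av)^{1/2}$. We write $j_+=\max\{j,0\}$ and $\log_+t=\max\{\log t,0\}$. The Gaussian measure with mean $c$ and covariance $\sigma^2I$ is $\mathbb G_{c,\sigma}$, and $\Pi_V$ is the orthogonal projector onto $V$. The letter $C$ denotes constants depending only on $\nu,\alpha,\eta_1,\eta_2,\gamma_1,\gamma_4$.

## 2. The NSC framework, a step rule and preliminary results

We use the gradient norm for all three criticality measures of the framework. Put $g_k=\nabla f(x_k)$ and $\Delta_k=\delta_k^\alpha\|g_k\|^\beta$, where $\alpha\in(0,1]$ and $\beta\in[0,1]$.

**Algorithm 2.1 (NSC [7, 25]).**

**Step 0.** Take $x_0$, $\delta_0>0$, $0<\gamma_1<\gamma_2<\gamma_3<1<\gamma_4$ and $0<\eta_1\le\eta_2<1$. Set $k=0$.

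**Step 1.** Select a matrix $H_k$, a model $m_k$ and a step $s_k$ satisfying, for fixed $\kappa_m>0$ and $\kappa_c\in(0,1)$,
$$m_k(x_k)=f(x_k),\qquad f(x_k+s)-m_k(x_k+s)\le\kappa_m\|s\|^2\quad\forall s, \tag{2}$$
$$\|s_k\|\le\Delta_k,\qquad m_k(x_k)-m_k(x_k+s_k)\ge\kappa_c\|g_k\|\min\Big\{\frac{\|g_k\|}{1+\|H_k\|},\Delta_k\Big\}. \tag{3}$$

**Step 2.** Let $\rho_k=[f(x_k)-f(x_k+s_k)]/[m_k(x_k)-m_k(x_k+s_k)]$. Set $x_{k+1}=x_k+s_k$ if $\rho_k\ge\eta_1$, and $x_{k+1}=x_k$ otherwise. Choose
$$\frac{\delta_{k+1}}{\delta_k}\in\begin{cases}[\gamma_1,\gamma_2)&\text{if }\rho_k<\eta_1,\\ [\gamma_2,\gamma_3]&\text{if }\eta_1\le\rho_k<\eta_2,\\ [1,\gamma_4]&\text{if }\rho_k\ge\eta_2.\end{cases} \tag{4}$$
Increase $k$ and return to Step 1.

The original framework bounds $\|s_k\|$ only when $\delta_k$ is small, so (3) is slightly stricter. An iteration is *successful* if $\rho_k\ge\eta_1$ and *very successful* if $\rho_k\ge\eta_2$.

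Our rule takes as additional input the tolerance $\epsilon>0$ and an arbitrary length $r_0>0$. It uses none of the quantities $\nu$, $M$, $R$ in the next two assumptions.

**Assumption 2.1.** *The function $f$ is convex and differentiable. For some $\nu\in(0,1]$ and some positive definite $M$,*
$$f(v)\le f(u)+\nabla f(u)^\top(v-u)+\frac{\|v-u\|_M^{1+\nu}}{1+\nu}\qquad\forall u,v. \tag{5}$$

Let $\lambda_1\ge\dots\ge\lambda_n$ be the eigenvalues of $M$, and put $L_i=\lambda_i^{(1+\nu)/2}$ and $L=L_1$. A gradient that is $\nu$-Hölder with constant $L$ gives (5) with $M=L^{2/(1+\nu)}I$.

**Assumption 2.2.** *There are $R\ge r_0$ and $x^\circ$ with $\|x^\circ-x_0\|\le R$ and $\|\nabla f(x^\circ)\|\le\epsilon/8$.*

If $f$ has a minimizer, it can serve as $x^\circ$, and $R$ is then independent of $\epsilon$. The following consequence of (5) is standard.

**Lemma 2.1.** *Let Assumption 2.1 hold, $b=2\nu/(1+\nu)$ and $y=\nabla f(v)-\nabla f(u)$. Then*
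$$\|y\|_{M^{-1}}^2\le2\big(y^\top(v-u)\big)^b,\qquad \|y\|\le2L\|v-u\|^\nu. \tag{6}$$

**Proof.** The function $\varphi=f-f(u)-\nabla f(u)^\top(\cdot-u)$ is nonnegative and satisfies (5). Minimizing its upper bound around $v$ gives $\varphi(v)\ge\frac b2\|y\|_{M^{-1}}^{2/b}$. Exchanging $u$ and $v$ and adding yields $y^\top(v-u)\ge b\|y\|_{M^{-1}}^{2/b}$. The first inequality follows because $b^{-b}\le2$. By Cauchy–Schwarz it implies $\|y\|_{M^{-1}}\le2\|v-u\|_M^\nu$, which gives the second. □

We now describe the rule. Write $x$ for the current iterate and $g=\nabla f(x)$. A run consists of *cycles*. During a cycle, a radius $r$, the ball $X=\{v:\|v-x_0\|\le r\}$ and an integer $N\ge1$ are fixed. A cycle consists of *stages*, indexed by consecutive integers $j$ that may be negative. With $\pi_j=(1+|j|/8)^2$, stage $j$ uses
$$\tau_j=\frac{\epsilon r}{16^{j}},\qquad N_j=\Big\lceil\frac N{\pi_j}\Big\rceil,\qquad p_j=\frac{\tau_j}{N_j},\qquad e_j=\frac{\eta_1\epsilon}{8}\cdot\frac{j_+}{8+j_+},$$
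$$\bar r_j=\frac{r\,\pi_{j_+}}{16^{j_+}},\qquad \sigma_j=\frac{\bar r_j}{16\sqrt{N_j}},\qquad \mu_j=\frac{\epsilon N^2}{r}\cdot\frac{16^{|j|}}{\pi_j^4}.$$
Here $\tau_j$ is the target accuracy and $e_j$ is the required slope of descent. Consecutive $\pi_j$ differ by a factor of at most $(9/8)^2$, and direct substitution gives
$$\frac1{23}\le\frac{\sigma_{j+1}}{\sigma_j}\le2,\qquad \tau_{j+1}N_{j+1}\le\frac{\tau_jN_j}8,\qquad 256\,\sigma_j^2\mu_j\le\tau_jN_j, \tag{7}$$
$$4\mu_j\le\mu_{j+1}\le16\mu_j\quad(j\ge0),\qquad \sum_{j\in\mathbb Z}\pi_j^{-1}\le17. \tag{8}$$

We evaluate $f$ and $\nabla f$ at $x_0$ and at each trial point. Let $\hat f\le f$ be the maximum of all linearizations obtained so far, and define
$$G(v)=f(x)-\hat f(v)-e_j\|v-x\|,\qquad \Gamma=\max_{v\in X}G(v).$$
The function $G$ is concave and $G(x)=0$.

The rule maintains a matrix $B=\mu_{j_+}I+W$ with $W\succeq0$, and a list of affine functions called *cuts*. Let $P$ be the polyhedron on which all cuts of the current stage are at most $0$ and all earlier cuts of the cycle are at most $2$. The rule also maintains a number $t>0$, and sets
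$$\ell=\min\{t\|g\|,r/2\},\qquad H_k=(\|g\|/\ell)I.$$

There are two kinds of steps.

- A *short step* is $s_k=\min\{\ell,\Delta_k\}\,\bar s/\|\bar s\|$, where $\bar s=x_0-rg/\|g\|-x$. Its model is $f(x)+g^\top s$.
- A *long step* towards $w\in X$ is $s_k=(w-x)/N_j$. Its model is $f(x)+g^\top s+\frac12h_k\|s\|^2$. The scalar $h_k$, possibly negative, is chosen so that the predicted decrease at $s_k$ equals $(e_j\|s_k\|+p_j/4)/\eta_1$.

Thus a long step is successful exactly when
$$f(x)-f(x+s_k)\ge e_j\|s_k\|+p_j/4. \tag{9}$$
Taking a step means performing one iteration of Algorithm 2.1, with $\delta_{k+1}=\gamma_4\delta_k$ if it is very successful. The other choices in (4) are arbitrary.

**Algorithm 2.2 (step rule).** Set $r=r_0$, $N=1$ and $t=r_0/\epsilon$. Stop as soon as an iterate has $\|g\|\le\epsilon$.

**Step 1 (new cycle).** Set $W=0$ and delete all cuts. Let $j\le0$ be the largest integer with $\tau_{j-1}\ge2r\|g\|$, and set $c_j=x$.

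**Step 2 (new round).** If $g^\top(x-x_0)<-r\|g\|/2$, double $r$ and go to Step 1. If the numbers of dilations and completed stages in this cycle sum to more than $N$, double $N$ and go to Step 1.

**Step 3.** If $\Delta_k<2r/\gamma_1$ or $\ell\|g\|>p_j$, take a short step, halve $t$ unless that step is very successful, and go to Step 2.

**Step 4.** If $\Gamma\le\tau_j$, the stage is completed: increase $j$ by one, set $c_j=x$, and go to Step 2.

**Step 5.** Let $z$ be the mean of $\mathbb G_{c_j,\sigma_j}$ conditioned on $P$. Let $w$ solve
$$\min_{v\in X}\ \tfrac12\|v-z\|_B^2\quad\text{subject to}\quad G\big(x+(v-x)/N_j\big)\ge p_j/2, \tag{10}$$
with Lagrange multiplier $\zeta\ge0$ for the displayed inequality. If $\|z-w\|_B^2>\tau_jN_j$, add the cut
$$a(v)=\frac{(z-w)^\top B(v-z)}{\zeta p_j/2+\|z-w\|_B^2}$$
and go to Step 2.

**Step 6.** Take a long step towards $w$. If it is successful, go to Step 2. If it is the first failure of this round, go to Step 4. Otherwise, let $y$ be the difference of the gradients at the round's two trial points. Perform the *dilation*
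$$W\leftarrow W+qq^\top,\qquad q=y/\|y\|_{B^{-1}},$$
and go to Step 2.

A step is called *serious* if it is successful and is either long, or short with $\Delta_k\ge2r/\gamma_1$. All lemmas about Algorithm 2.2 are under Assumptions 2.1 and 2.2 and concern the run before termination, so that $\|g\|>\epsilon$.

**Lemma 2.2.**

*(a) We always have $x\in X$, $r\le6R$ and $\|g\|\le16LR^\nu$.*

*(b) For each fixed $v$, the value $G(v)$ never increases during a cycle. Stage $j$ contains at most $128N_j/\eta_1$ serious steps.*

*(c) If $v\in X$ and $G(v)\ge0$ at some time in stage $j$, then $\|v-c_j\|\le1024\,\bar r_j/\eta_1$.*

**Proof.** (a) If $x\in X$ passes the first test of Step 2, then $-g^\top\bar s\ge r\|g\|/2$. Since $x+\bar s\in X$,
$$r/2\le\|\bar s\|\le2r,\qquad -g^\top\bar s/\|\bar s\|\ge\|g\|/4. \tag{11}$$
Both kinds of trial point therefore lie in $X$. Monotonicity of $\nabla f$ gives
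$$g^\top(x-x_0)\ge\nabla f(x^\circ)^\top(x-x^\circ)-R\|g\|\ge-(r+9R)\|g\|/8.$$
Hence $r$ is doubled only when $r<3R$. Finally, (6) gives $\|g\|\le\|g\|/8+2L(7R)^\nu$.

(b) Increasing $\hat f$ or $e_j$ cannot increase $G$. By the triangle inequality, a successful step lowers each $G(v)$ by at least
$$f(x)-f(x+s_k)-e_j\|s_k\|.$$
For a long step this is at least $p_j/4$, by (9). For a short step it is at least $\eta_1\|g\|\|s_k\|/8$, by (11) and $e_j\le\eta_1\|g\|/8$. A serious short step has $\|g\|\|s_k\|=\ell\|g\|>p_j$. Thus every serious step lowers $\Gamma$ by at least $\eta_1p_j/8$. The count follows because $\Gamma\ge0$ always, and $\Gamma\le\tau_{j-1}=16\tau_j$ when stage $j$ begins. For the first stage this uses $\Gamma\le2r\|g\|$.

(c) For $j\le0$, we have $\|v-c_j\|\le2r$. For $j\ge1$, stage $j-1$ has been completed, so at the start of stage $j$,
$$0\le G(v)\le\tau_{j-1}-(e_j-e_{j-1})\|v-c_j\|.$$
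Now use $e_j-e_{j-1}\ge\eta_1\epsilon/(64\pi_j)$. □

**Lemma 2.3.** *Step 5 is well defined. A cut made in stage $j$ is nonconstant and vanishes at $z$. With $B$ and $G$ as they are when it is made, it satisfies, for $v\in X$,*
$$\|\nabla a\|_{B^{-1}}^2\le\frac1{\tau_jN_j},\qquad G(v)\ge0\Rightarrow a(v)\le1,\qquad G(v)\ge\tau_j\Rightarrow a(v)\le-1. \tag{12}$$

**Proof.** Suppose (12) holds for all previous cuts. At Step 5, a maximizer of $G$ on $X$ has value greater than $\tau_j$. By Lemma 2.2(b), it satisfies every inequality defining $P$ with slack at least one. So $P$ has nonempty interior and $z$ exists.

Concavity gives $G(x+(v-x)/N_j)\ge G(v)/N_j$. The same maximizer is therefore a Slater point for (10), and $w$ and $\zeta$ exist. Optimality and complementarity give, for $v\in X$,
$$(z-w)^\top B(v-w)\le\zeta\big[p_j/2-G(x+(v-x)/N_j)\big].$$
Consequently,
$$(z-w)^\top B(v-z)\le\zeta\big[p_j/2-G(v)/N_j\big]-\|z-w\|_B^2,$$
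which proves both implications. The remaining bound follows from $\|\nabla a\|_{B^{-1}}\le1/\|z-w\|_B$. □

Next we check that the rule fits the framework.

**Lemma 2.4.** *Every step satisfies (3) with $\kappa_c=1/4$. Every model satisfies $m_k(x_k)=f(x_k)$ and*
$$f(x_k+s)-m_k(x_k+s)\le L\|s\|^{1+\nu}+\frac{2\|H_k\|}{\eta_1}\|s\|^2. \tag{13}$$
*If $\nu=1$, then $\|H_k\|\le\max\{8L/(1-\eta_2),\,32LR/r_0\}$. In that case (2) holds, and Algorithm 2.2 is an NSC method with bounded $H_k$.*

**Proof.** Note that $\|g\|/(1+\|H_k\|)\le\ell$. For short steps, (3) and (13) follow from (11) and (5).

Long steps occur only in rounds that start with $\Delta_k\ge2r/\gamma_1$ and $\ell\|g\|\le p_j$. Even after one failure, $\Delta_k\ge2r\ge\|s_k\|$. The predicted decrease is at least $p_j/4\ge\ell\|g\|/4$, which proves (3).

Feasibility in (10) implies $-g^\top s_k\ge e_j\|s_k\|+p_j/2$. Hence $\|s_k\|\ge\ell/2$, and both $-g^\top s_k$ and the predicted decrease lie in $(0,\|g\|\|s_k\|/\eta_1]$. Thus
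$$|h_k|\le\frac{2\|g\|}{\eta_1\|s_k\|}\le\frac{4\|H_k\|}{\eta_1},$$
which gives (13).

For a short step, (5), (11) and $\|s_k\|\le t\|g\|$ yield
$$\rho_k\ge1-4L\|s_k\|^\nu/\|g\|\ge1-4L(t\epsilon)^\nu/\epsilon. \tag{14}$$
When $\nu=1$, it follows that $t\ge\min\{r_0/\epsilon,(1-\eta_2)/(8L)\}$. Since $\|H_k\|=\max\{1/t,2\|g\|/r\}$, Lemma 2.2(a) finishes the proof. □

For $\nu<1$, quadratic models cannot satisfy (2) in general, and (13) takes its place.

We will use two published inequalities.

- **Grünbaum's inequality for log-concave densities** [16, Lemma 5.12]. A half-space containing the mean has probability at least $\exp(-1)$.
- **Šidák's inequality** [23]. Centered jointly Gaussian variables satisfy $\Pr(|\xi_i|\le t_i\ \forall i)\ge\prod_i\Pr(|\xi_i|\le t_i)$.

The last lemma of this section bounds the loss incurred when cuts are relaxed and the Gaussian measure changes.

**Lemma 2.5.** *Let $a_i$ be finitely many affine functions and let $l_i\in\{0,2\}$. Put $P=\{a_i\le l_i\ \forall i\}$ and $P'=\{a_i\le2\ \forall i\}$, and suppose that $a_i(v)\le l_i-1$ for all $i$. Let $0<\sigma'\le2\sigma$, and let $V$ be a subspace of codimension $d$ with $\sigma^2\|\Pi_V\nabla a_i\|^2\le\omega_i\le1/32$. Then, for all $c,c'$, with $h=c-\frac14c'-\frac34v$,*
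$$-\log\mathbb G_{c,\sigma}(P)\le-\log\mathbb G_{c',\sigma'}(P')+d\log\frac{4\sigma}{\sigma'}+\frac{\|h\|^2}{\sigma^2}+32\sum_i\omega_i.$$

**Proof.** Put $\varsigma^2=\sigma^2-\sigma'^2/16\in[3\sigma^2/4,\sigma^2]$. Let $Z\sim\mathbb G_{c',\sigma'}$, and let $\xi$ be an independent Gaussian vector with mean $\Pi_Vh$ and covariance $\varsigma^2\Pi_V$. Define
$$Y=\tfrac14Z+\tfrac34v+\xi,\qquad A=\{u\in V:|\nabla a_i^\top u|\le\tfrac14\ \forall i\}.$$
If $Z\in P'$ and $\xi\in A$, then $a_i(Y)\le3l_i/4$, so $Y\in P$.

The set $A$ is symmetric. Pairing $u$ with $-u$ and using $\cosh\ge1$ shows that $\Pr(\xi\in A)$ is at least $\exp(-\|\Pi_Vh\|^2/(2\varsigma^2))$ times the probability for the centered vector. By the inequalities of Šidák and Chebyshev, the latter is at least $\prod_i(1-16\omega_i)\ge\exp(-32\sum_i\omega_i)$. Hence
$$\Pr(Y\in P)\ge\mathbb G_{c',\sigma'}(P')\exp\Big(-\frac{\|\Pi_Vh\|^2}{2\varsigma^2}-32\sum_i\omega_i\Big).$$

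The components of $Y$ in $V$ and $V^\perp$ are independent. The first has the same law as the $V$-component of $\mathbb G_{c,\sigma}$. The second has mean $\Pi_{V^\perp}(c-h)$ and variance $\sigma'^2/16$ in each direction. Completing the square, the density of $Y$ relative to $\mathbb G_{c,\sigma}$ is at most
$$(4\sigma/\sigma')^d\exp\big(\|\Pi_{V^\perp}h\|^2/(2\varsigma^2)\big).$$
Combine the two estimates and use $2\varsigma^2\ge\sigma^2$. □

## 3. WCC of the method for convex functions

Both the upper and the lower bound are expressed through
$$\mathcal N=\min\Big\{N\in\{1,2,\dots\}:\ \sum_{i=1}^n\log_+\frac{L_iR^\nu}{\epsilon N^{(1+3\nu)/2}}\le N\Big\}. \tag{15}$$
The first summand shows that $LR^\nu/\epsilon\le\mathcal N^2\exp(\mathcal N)$, and so
$$\log(2+LR^\nu/\epsilon)\le3\mathcal N. \tag{16}$$

In the next two lemmas we fix any finite initial part of a cycle. Let $\mathcal W$ and $\mathcal C$ be its lists of dilation vectors and cuts. Let $W_j$ be the matrix $W$ at the end of stage $j$, taken to be zero before the first stage and constant after the last. Let $d_j$ be the number of eigenvalues of $W_j$ exceeding $\mu_j$.

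**Lemma 3.1.** *Every dilation is well defined, and*
$$\sum_jd_j\le2|\mathcal W|,\qquad |\mathcal W|\le C\sum_{i=1}^n\log_+\frac{CL_iR^\nu}{\epsilon N^{(1+3\nu)/2}}. \tag{17}$$

**Proof.** Let $u$ and $u'$ be the first and second trial points of a round that ends with a dilation in stage $j$, and let $y=\nabla f(u')-\nabla f(u)$. Both points were computed with the same $x$, $z$ and $B$, and no cut was made. Therefore $\|u'-u\|_B^2\le4p_j$.

The linearization at $u$ was part of $\hat f$ when $u'$ was computed. Convexity, feasibility in (10) and the failure of (9) give
$$y^\top(u'-u)\ge f(u')-f(u)-\nabla f(u)^\top(u'-u)>p_j/4.$$
Thus $y\ne0$, and Cauchy–Schwarz gives $\|y\|_{B^{-1}}^2\ge y^\top(u'-u)/16$. By (6) and $p_j\ge16^{-j_+}p_0$,
$$\|q\|_{M^{-1}}^2\le128\,p_j^{\,b-1}\le Q_{j_+},\qquad\text{where }Q_j=128\,(16^{-j}p_0)^{b-1}. \tag{18}$$

Each dilation doubles $\det B$. Since $\mu_j\to\infty$, telescoping yields
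$$|\mathcal W|\log2=\sum_{j\ge0}\big[\log\det(I+W_j/\mu_j)-\log\det(I+W_j/\mu_{j+1})\big]. \tag{19}$$
By (8), an eigenvalue $s\mu_j$ of $W_j$ contributes between $0$ and $\min\{s,3\}$ to the $j$th term. It contributes at least $\log(8/5)$ if $s>1$. Hence $\sum_{j\ge0}d_j\le\frac32|\mathcal W|$. For $j<0$ we have $W_j\preceq W_0$ and $\mu_j\ge4^{|j|}\mu_0$, so
$$\sum_{j<0}d_j\le\log_4\det(I+W_0/\mu_0)\le|\mathcal W|/2.$$
This proves the first inequality.

For the second, work in an orthonormal eigenbasis of $M$. The diagonal of $W_j$ is a doubly stochastic average of its eigenvalues, and $\min\{s,3\}$ is concave. Thus (19) implies
$$|\mathcal W|\log2\le\sum_{i=1}^n\sum_{j\ge0}\min\{(W_j)_{ii}/\mu_j,\,3\}. \tag{20}$$
Since $b\ge\nu$, for $j\ge0$ we have
$$\frac{\lambda_iQ_j}{\mu_j}=\frac{128\,\pi_j^4}{16^{bj}}\Big(\frac{L_ir^\nu}{\epsilon N^{(1+3\nu)/2}}\Big)^{\frac2{1+\nu}}\le\frac{C}{2^{\nu j}}\Big(\frac{L_iR^\nu}{\epsilon N^{(1+3\nu)/2}}\Big)^{\frac2{1+\nu}}.$$
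Let $j_i\ge0$ be the least integer such that $\lambda_iQ_j\le\mu_j/4$ for all $j\ge j_i$. Then
$$j_i\le C\log_+\frac{CL_iR^\nu}{\epsilon N^{(1+3\nu)/2}}.$$

The terms of (20) with $j<j_i$ sum to at most $3\sum_ij_i$. Bound the other terms by $(W_j)_{ii}/\mu_j$, and consider a vector $q$ added in stage $j'$. With $j_i^*=\max\{j_i,j'_+\}$, its total contribution is at most
$$\sum_iq_i^2\sum_{j\ge j_i^*}\frac1{\mu_j}\le\frac43\sum_i\frac{q_i^2}{\mu_{j_i^*}}\le\frac13\sum_i\frac{q_i^2}{\lambda_iQ_{j'_+}}\le\frac13.$$
Here we used (8), the monotonicity of $Q_j$, and (18). Therefore $(\log2-\frac13)|\mathcal W|\le3\sum_ij_i$. □

**Lemma 3.2.** *A cycle with parameter $N$ contains at most $CN$ cuts, serious steps and long steps.*

**Proof.** Step 2 allows at most $N+1$ dilations and $N+2$ stages. By (8), the sum of the $N_j$ over these stages is at most $20N$. Lemma 2.2(b) then bounds the serious steps.

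Let $\mathcal C_j$ be the list of cuts of stage $j$. Let $P_j^-$ and $P_j^+$ be the polyhedron $P$ at the start and end of that stage, and put $E_j(\cdot)=-\log\mathbb G_{c_j,\sigma_j}(\cdot)$. Each cut passes through the mean of a log-concave density, so Grünbaum's inequality gives
$$E_j(P_j^+)\ge E_j(P_j^-)+0.45\,|\mathcal C_j|. \tag{21}$$

Let $v_j$ maximize $G$ on $X$ at the time of the last cut of stage $j$. If the stage has no cut, let $v_j=c_j$. By (12) and Lemma 2.2(b), cuts of stage $j$ are at most $-1$ at $v_j$, and earlier cuts are at most $1$ there.

After the last stage $\bar\jmath$, append empty stages with $c_j=v_j=v_{\bar\jmath}$. This point is interior to their common polyhedron and $\sigma_j\to0$, so $E_j(P_j^-)\to0$. In the first stage, $E_j(P_j^-)=0$.

Let $V_j$ be spanned by the eigenvectors of $W_j$ with eigenvalue at most $\mu_j$. A cut $a\in\mathcal C_i$ with $i\le j$ was made with a matrix $B\preceq\mu_jI+W_j$. Hence (12) and (7) give
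$$\sigma_j^2\|\Pi_{V_j}\nabla a\|^2\le2\sigma_j^2\mu_j\|\nabla a\|_{B^{-1}}^2\le\frac{2\sigma_j^2\mu_j}{\tau_iN_i}\le\frac{8^{i-j}}{128}.$$
Lemma 2.5 now yields
$$E_j(P_j^+)\le E_{j+1}(P_{j+1}^-)+5d_j+\frac{\|c_j-\frac14c_{j+1}-\frac34v_j\|^2}{\sigma_j^2}+\frac14\sum_{i\le j}8^{i-j}|\mathcal C_i|. \tag{22}$$
The third term on the right is at most $CN_j$ by Lemma 2.2(c), and it vanishes for appended stages. Combining (21) with (22), summing over $j$ and using (17), we get
$$0.45\,|\mathcal C|\le10|\mathcal W|+CN+\tfrac27|\mathcal C|.$$
Thus $|\mathcal C|\le CN$.

Finally, a round contains at most two long steps. If it contains any, it ends with a serious step, a cut, a dilation or a completed stage. □

We can now prove the main result.

**Theorem 3.3.** *Let Assumptions 2.1 and 2.2 hold, with any $\alpha\in(0,1]$ and $\beta\in[0,1]$. Algorithm 2.2 reaches an iterate with $\|\nabla f(x_k)\|\le\epsilon$ after at most*
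$$C\Big(1+\log\frac R{r_0}\Big)\mathcal N+C\log_+\frac{R}{\delta_0^\alpha\epsilon^\beta} \tag{23}$$
*iterations, successful or not. Each iteration evaluates $f$ and $\nabla f$ once.*

**Proof.** We first count the completed stages of a cycle. By Step 1 and Lemma 2.2(a), its first index is at least $-C\log(2+LR^\nu/\epsilon)$.

At Step 4, let $\ell_*=\min\{r/2,(\epsilon/(16L))^{1/\nu}\}$ and $u=x+\ell_*\bar s/\|\bar s\|\in X$. By (5) and (11),
$$\Gamma\ge f(x)-f(u)-e_j\ell_*\ge\ell_*\Big(\frac\epsilon4-\frac\epsilon{16}-\frac\epsilon8\Big)=\frac{\epsilon\ell_*}{16}.$$
So stage $j$ can be completed only if $16^j\le16r/\ell_*$. By (16), a cycle completes at most $C\mathcal N$ stages.

Once $N$ is a sufficiently large multiple of $\mathcal N$, (15) and (17) also bound the number of dilations by $C\mathcal N$. Therefore $N$ stops doubling, and $N\le C\mathcal N$ throughout the run.

The radius $r$ is doubled at most $\log_2(6R/r_0)$ times. The cycles that end by doubling $N$ have geometrically increasing parameters. By Lemma 3.2, the total number of long or serious steps is at most $C(1+\log(R/r_0))\mathcal N$.

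Each short step that is not very successful halves $t$. Initially $t\epsilon=r_0\le R$, so (14) and (16) allow at most $C\mathcal N$ such steps. Let $K$ be the number of all steps counted so far.

Every remaining step is very successful and has $\Delta_k<2r/\gamma_1$. At the $i$th of them,
$$\big(\delta_0\gamma_1^{K}\gamma_4^{\,i-1}\big)^\alpha\epsilon^\beta\le\Delta_k<12R/\gamma_1.$$
Hence $i\le C\big(1+K+\log_+(R/(\delta_0^\alpha\epsilon^\beta))\big)$, and (23) follows. □

**Corollary 3.4.** *Let Assumption 2.1 hold, let $f$ have a minimizer $x_*$, and put $R=\max\{r_0,\|x_0-x_*\|\}$. Then (23) holds with*
$$\mathcal N\le1+\min\left\{\Big(\frac{LR^\nu}{\epsilon}\Big)^{\frac2{1+3\nu}},\ \Big(\frac{(\operatorname{tr}M)^{(1+\nu)/2}R^\nu}{\epsilon}\Big)^{\frac1{1+2\nu}},\ n\log_+\frac{LR^\nu}\epsilon\right\}.$$

**Proof.** Any positive integer that is at least one of the three expressions satisfies the inequality in (15). For the first, every summand vanishes. For the second, $\log_+s\le s^{2/(1+\nu)}$ bounds the sum by
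$$(\operatorname{tr}M)(R^\nu/\epsilon)^{2/(1+\nu)}N^{-(1+3\nu)/(1+\nu)}.$$
For the third, each summand is at most $\log_+(LR^\nu/\epsilon)$. □

For fixed $r_0$ and $\delta_0$, the corollary covers the following cases.

- **Lipschitz gradients.** The WCC is $\mathcal O(\epsilon^{-1/2})$, independently of $n$. This holds for the classical radius $(\alpha,\beta)=(1,0)$, the nonlinear radius $(\frac12,\frac12)$, and all other admissible powers.
- **Linear prediction.** Let $f$ have a minimizer and be an average of convex losses $\varphi_i(u_i^\top x)$, where $\|u_i\|\le1$ and each $\varphi_i'$ is $\nu$-Hölder with constant one. By Jensen's inequality, (5) holds with $M$ equal to $I/n$ plus the average of the $u_iu_i^\top$. Then $\operatorname{tr}M\le2$, and the WCC is $\mathcal O(\epsilon^{-1/(1+2\nu)})$, independently of $n$. For logistic regression this is $\mathcal O(\epsilon^{-1/3})$.

We finish by showing that $\mathcal N$ is unavoidable.

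**Theorem 3.5.** *Fix $\nu\in(0,1]$, $M\succ0$, $x_0$, $R>0$ and $\epsilon>0$. For every deterministic method that accesses only function values and gradients, there is an $f$ satisfying Assumption 2.1, with a minimizer within distance $R$ of $x_0$, for which the first query with $\|\nabla f\|\le\epsilon$ has index at least $2^{-28}\mathcal N$, counting from one.*

**Proof.** We may take $x_0=0$ and $M=\operatorname{diag}(\lambda_i)$. Call positive integers $J_1,\dots,J_d$, with $d\le n$, *admissible* if
$$L_iR^\nu\ge2^{14J_i}\,\epsilon\, d^{(1+3\nu)/2}\qquad(i\le d). \tag{24}$$
Let $T$ be the largest admissible sum, or zero if there is none.

Put $s_i=L_iR^\nu/(\epsilon(T+1)^{(1+3\nu)/2})$. At most $T$ of the $s_i$ are at least $2^{14}$, since otherwise $T+1$ ones would be admissible. For those indices, the integers $\lfloor(\log_2s_i)/14\rfloor$ are admissible. Hence $\sum_i\log_+(2^{-14}s_i)\le10T$, and (15) gives $\mathcal N\le2^{28}(T+1)$.

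It therefore suffices to resist $T\ge1$ queries. Fix an admissible family with sum $T$. Our function will depend only on the first $d$ coordinates, so we work in $\mathbb R^d$.

*Smoothing.* Let $\Omega(h)=\|h\|_M^{1+\nu}/(2(1+\nu))$. It satisfies (5), because $h\mapsto\|h\|^{\nu-1}h$ is $\nu$-Hölder with constant $2^{1-\nu}$. For a finite convex polyhedral function $F$, put
$$\mathcal SF(x)=\min_u\{F(u)+\Omega(x-u)\}.$$
The minimizer $u$ is unique. The convex function $\mathcal SF$ lies below $F(u)+\Omega(\cdot-u)$ and touches it at $x$. So $\mathcal SF$ satisfies Assumption 2.1, and
$$\nabla\mathcal SF(x)=\nabla\Omega(x-u)\in\partial F(u).$$
Every minimizer of $F$ also minimizes $\mathcal SF$.

*The oracle.* Put
$$I_j=\{i:J_i>j\},\qquad \theta_j=256^{-j}\epsilon R,\qquad a_{ij}=4^{J_i-j}\epsilon\sqrt d,\qquad c_{i0}=0.$$
Divide the queries into consecutive levels $j=0,1,\dots$, where level $j$ has $|I_j|$ queries numbered $l=0,1,\dots$.

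At query $x$, numbered $l$ in level $j$, choose $i\in I_j$ maximizing $a_{ij}|x_i-c_{ij}|$ among the indices not yet chosen in that level. Obtain $c_{i,j+1}$ by moving $c_{ij}$ a distance $\theta_j/a_{ij}$ away from $x_i$. Add the piece
$$F_{ij}(u)=a_{ij}|u_i-c_{i,j+1}|-\frac{\theta_j}{16}-\frac{l\,\theta_j}{2d}.$$
Answer with the value and gradient of $\mathcal S\tilde F$, where $\tilde F$ is the maximum of the pieces added so far. Let $F$ be the maximum of all $T$ pieces, and set $f=\mathcal SF$.

Successive shifts of a center shrink by a factor of $64$, so
$$a_{ij}|c_{ij'}-c_{i,j+1}|\le\theta_j/63\qquad(j<j'\le J_i). \tag{25}$$
Thus $F(c^*)<0$ at $c^*=(c_{i,J_i})_i$. The pieces of level zero show that $F(u)\le0$ forces $|u_i|\le2\theta_0/a_{i0}\le R/(2\sqrt d)$. Hence $f$ has a minimizer of norm at most $R$.

*Consistency.* Fix a query $x$ of level $j$, with chosen index $i$. Let $u$ be the minimizer defining $\mathcal S\tilde F(x)$, and let $g$ be the returned gradient. By (24),
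$$A_{i'}:=2a_{i'0}/\sqrt{\lambda_{i'}}\le16^{-J_{i'}}(\epsilon R/d)^{\nu/(1+\nu)}\qquad(i'\le d).$$
Since $g\in\partial\tilde F(u)$, we have $|g_{i'}|\le a_{i'0}$ and $2\|g\|_{M^{-1}}\le\max_{i'}A_{i'}$. Moreover,
$$x-u=2\,(2\|g\|_{M^{-1}})^{(1-\nu)/\nu}M^{-1}g.$$
It follows that
$$a_{i'j}|x_{i'}-u_{i'}|\le256^{-J_{i'}}\epsilon R/d\le\theta_j/(4d)\qquad(i'\in I_j). \tag{26}$$

By construction, $F_{ij}(x)\ge7\theta_j/16+\theta_j/(2d)$. Every later piece of level $j$ is smaller than $F_{ij}$ at $x$ by at least $\theta_j/(2d)$. By (26), $\tilde F(u)\ge7\theta_j/16$, and no piece of level $j$ exceeds $\tilde F(u)$ at $u$. For a piece of a level $j'>j$, (25) gives
$$F_{i'j'}(u)\le\tfrac14\big(a_{i'j}|u_{i'}-c_{i',j+1}|+\theta_j/63\big)\le\tfrac14\big(\tilde F(u)+\theta_j\big)\le\tilde F(u).$$
Therefore $F(u)=\tilde F(u)$. Since $F\ge\tilde F$, the same $u$ is the minimizer defining $f(x)$. The answer given was thus the true value and gradient of $f$.

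*Size of the gradient.* We have $F(u)>0>F(c^*)$. Each piece active at $u$ is therefore differentiable there. Its gradient has one nonzero coordinate $i'$, of magnitude at least $4\epsilon\sqrt d$, and by convexity that coordinate has the sign of $u_{i'}-c^*_{i'}$. No cancellation occurs in a convex combination of these gradients. So the coordinates of $g$ have absolute sum at least $4\epsilon\sqrt d$, and $\|g\|\ge4\epsilon$. □

If $r_0=R$ and $\delta_0^\alpha\ge R\epsilon^{-\beta}$, Theorems 3.3 and 3.5 agree up to a factor $C$. For other fixed $r_0$ and $\delta_0$, they have the same dependence on $\epsilon$, by (16). When $M$ is a multiple of $I$ and $n\ge(LR^\nu/\epsilon)^{2/(1+3\nu)}$, definition (15) gives $\mathcal N\ge\frac19(LR^\nu/\epsilon)^{2/(1+3\nu)}$. The dimension-free exponent $2/(1+3\nu)$ is therefore sharp. For $\nu=1$ this recovers the known lower bound [2, 17].

## 4. Conclusions

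The ratio test and radius update of the NSC framework are compatible with optimal first-order complexity. A suitable choice of steps lowers the convex gradient-norm bound from $\mathcal O(\epsilon^{-1})$ to $\mathcal O(\epsilon^{-1/2})$. With the model condition relaxed to (13), the same choice attains the optimal dependence on $\epsilon$ for every Hölder exponent and every smoothness matrix, without knowing either.

Unlike the bound of [6], these results concern one step rule, whose models are fitted to its steps, and they treat only the gradient norm as criticality measure. The rule stores all linearizations and computes Gaussian means and convex projections exactly, and its constants are large. Whether an inexpensive quasi-Newton update can achieve the same bounds remains open.
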